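# What random extremal pairs reveal about the diameter of a Markov Link polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

When two tools cannot measure the same specimen, the Markov Link Method confines their calibration to a polytope. To gauge the size of this polytope, it picks a random direction and reports the distance between the two extreme vertices. How far below the true diameter can that distance fall? Suppose there are $L$ subpopulations and the tools have $K$ and $M$ possible readings. We show that the diameter exceeds the root mean square distance by at most a constant times $\sqrt{B/\log B}$, where $B=LM\log(eK/L)$. This order is attained whenever $L\ge7$ and $K\ge\max(L,M)$. For fixed $M$ and $L=o(K)$, we find the exact curve that converts an observed distance into the largest possible diameter. When $M$ is comparable to $K$, six subpopulations can produce a polytope with asymptotically the diameter of the whole space of calibrations, although the sampled distances stay bounded.

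---

A partially identified model returns a set, and a set in thousands of dimensions is hard to look at. One remedy is to probe it with random linear objectives. If the resulting vertices are close together, it is tempting to conclude that the set is small.

Loper, Penn, Bakken, Blei and Paninski [1] use such a probe in their Markov Link Method. They maximize and minimize a Gaussian objective over the feasible calibrations, and call the result a Rotationally Uniform eXtremal Paired (RUXP) sample. In their single-cell data the paired distances are about 6, or about 7 after bootstrapping. The space of all calibrations has diameter 14, so they read this as a halving of their uncertainty. They also caution that diameters are hard to estimate in general.

A RUXP distance is a lower bound on the diameter, but a claim of reduced uncertainty needs an upper bound. Here we ask which upper bound the RUXP distance supplies.

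## 1 Relation to prior work

The caution in [1] refers to Brieden et al. [2]. For a convex body in $\mathbb R^N$ given by an oracle, they show that the best polynomial-time approximation factor for the diameter has order $\sqrt{N/\log N}$, even with randomization. Here the ambient dimension is $N=KM$. Our first theorem shows that, for RUXP on Markov Link polytopes, the factor $K$ in this dimension is replaced by $L\log(eK/L)$. We know of no earlier analysis of this ratio. Sampling error in the constraints, treated in [1] and for general linear programs in [3], is a separate issue, and we hold the polytope fixed.

Several ingredients are borrowed. The mean squared RUXP distance is the mean squared gradient of a seminorm at a Gaussian point, a familiar quantity in Gaussian concentration. Our inequality (4) is a variant of the standard lower bound for large deviations of norms. Attaching a spike to a body to change its Gaussian behaviour is also a known device (see the discussion in [4]). Our vertex count is the usual Shapley–Folkman argument.

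Describing a large random assignment through deterministic prices comes from the economics of matching [5]. We make that description uniform over polytopes by sample compression [6]. Our worst-case examples are in the spirit of De Loera and Onn's encoding of polytopes as transportation problems [7], although we use a different construction in order to lose only constant factors in $K$, $L$ and $M$.

## 2 The RUXP distance

Call the $K\ge2$ readings of tool I *types* and the $M\ge2$ readings of tool II *outcomes*. A *calibration* is a nonnegative $K\times M$ matrix $q$ whose rows sum to one. Let $T$ be the set of all calibrations. In the Frobenius norm $|\cdot|$, it has diameter $\sqrt{2K}$.

Each of $L$ subpopulations has a distribution over types and a distribution over outcomes. These form the rows of matrices $p$ and $h$. The Markov Link assumption places the true calibration in

$$\Theta=\{q\in T: pq=h\}.$$

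We call any nonempty set of this form a *Markov Link polytope*. Redundant rows of $p$ can be dropped, so we assume $L\le K$.

**Definition 1.** Let $d$ be a $K\times M$ matrix of independent standard normals, and let $q(d)$ be the almost surely unique maximizer of $\langle d,q\rangle$ over $\Theta$. Put

$$W=q(d)-q(-d),\qquad \sigma=\sqrt{\mathbb E|W|^2},\qquad D=\operatorname{diam}\Theta .$$

We call $|W|$ the **RUXP distance**.

Clearly $\sigma\le D\le\sqrt{2K}$. The plan is as follows:

- We show by example how $\sigma$ can fall short of $D$.
- We state three theorems that measure the shortfall.
- We prove them in the appendices.

## 3 The underestimation problem

Rescaling a row of both $p$ and $h$ does not change $\Theta$. We therefore describe subpopulations by unnormalized nonnegative weights.

**Example 1.** Apply the procedure to $T$ itself. Then $q(d)$ sends each type to the largest entry in its row of $d$, and $q(-d)$ sends it to the smallest. Every sample gives exactly $\sqrt{2K}$, so nothing is lost.

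**Example 2.** Let $M=2$ and write $z_x=q(2|x)$. Single out a type $*$, split the other types into $G$ groups, and fix $\eta\in(0,1]$. Subpopulation $a$ gives weight 1 to $*$ and weight $1/\eta$ to each type in group $a$. Choose $h$ so that the constraints read

$$z_*+\frac1\eta\sum_{x\in\text{group }a}z_x=1,\qquad a=1,\dots,G .$$

This polytope is a pyramid. Its apex has $z_*=1$. Its base has $z_*=0$ and is a product of $G$ simplices, scaled by $\eta$.

Take $G=1$ and $\eta=(\log K)^{-1/4}$. A random objective selects the apex only if one standard normal exceeds $\eta$ times the maximum of $K-1$ others, and that probability tends to zero. The base also shrinks to a point. Thus $\sigma\to0$ while $D\ge\sqrt2$. For large $K$, fifty RUXP samples will very likely all report $z_*=0$, although every value in $[0,1]$ is feasible.

A small face with many vertices can therefore hide a distant vertex. Our results say how much can be hidden.

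## 4 Converting RUXP distances into diameters

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. We write

$$r=L(M-1),\qquad \Lambda=\log(eK/L),\qquad B=LM\Lambda .$$

### 4.1 The worst-case ratio

**Theorem 1.**

1. *Every Markov Link polytope satisfies $D\le C\sqrt{B/\log B}\;\sigma$.*
2. *If $\sigma^2\ge r$, then $D\le5\Lambda^{1/4}\sigma$.*
3. *Suppose $K\ge\max(L,M)$, and either $L\ge7$ or $M=2$. Then some Markov Link polytope with these dimensions satisfies $D\ge c\sqrt{B/\log B}\;\sigma>0$.*

The upper bounds involve no condition number of $p$. With $L$ and $M$ fixed, the ratio is $O(\sqrt{\log K/\log\log K})$, although the polytope may have exponentially many vertices.

### 4.2 A coarse second tool

Several applications proposed in [1] pair a detailed tool I with a coarse tool II. In that regime we can say exactly what a given fraction of the full diameter certifies.

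A *price vector* is any $\theta\in\mathbb R^M$ whose smallest entry is zero. For a standard normal $g\in\mathbb R^M$, let $Y^\pm=\arg\max_y(\pm g_y-\theta_y)$. Define

$$\operatorname{dis}(\theta)=\mathbb P(Y^+\ne Y^-),\qquad \operatorname{cost}(\theta)=\mathbb E\,\theta_{Y^+},$$

and let $\operatorname{gap}(\theta)$ be the second smallest entry of $\theta$. For $\alpha>0$, put

$$F_M(\alpha)=\sup\big\{\mathbb E\phi:\ \mathbb E\operatorname{dis}(\theta)\le\alpha,\ \ \mathbb E[\phi\operatorname{gap}(\theta)]\le2\,\mathbb E\operatorname{cost}(\theta)\big\}.\tag{1}$$

The supremum runs over finitely supported random pairs $(\theta,\phi)$, where $\theta$ is a price vector and $\phi\in[0,1]$.

The idea is that a RUXP vertex behaves as if each type chose its outcome independently at fixed prices. All feasible calibrations spend the same total. The most distant pair spends this budget on the types that are cheapest to move.

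**Theorem 2.** *Fix $M\ge2$ and $\alpha\in(0,1]$.*

1. *Every sequence of Markov Link polytopes with $L/K\to0$ and $\limsup\sigma^2/(2K)\le\alpha$ satisfies $\limsup D^2/(2K)\le F_M(\alpha)$.*
2. *Some such sequence, with $L=M$, has $D^2/(2K)\to F_M(\alpha)$.*
3. *As $\alpha\to0$,*
$$F_M(\alpha)\sim\alpha\sqrt{\frac{2\log(1/\alpha)}{\log\log(1/\alpha)}} .$$

In particular, in this regime $\sigma=o(\sqrt K)$ forces $D=o(\sqrt K)$.

**Example 3.** Here is a numerical illustration with $M=2$ and $\alpha=1/4$. Take $\theta=(0,0.83)$ and $\phi=1$ with probability $0.35$. Otherwise take $\theta=(0,2.45)$ and $\phi=0$. This is feasible in (1), and numerically it is nearly optimal: $F_2(1/4)\approx0.35$. A RUXP distance of half the full diameter then allows a true diameter of up to about $0.6$ of it.

### 4.3 Two detailed tools

The single-cell study in [1] has $M$ comparable to $K$. No analogue of Theorem 2 holds in that regime.

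**Theorem 3.** *For each fixed $L\ge6$ there is a sequence of Markov Link polytopes with $K\to\infty$ and $M/K\to1/2$ such that*

$$\frac{D}{\sqrt{2K}}\to1\qquad\text{and}\qquad\sigma\le\frac C{\sqrt L}.$$

*With probability tending to one, all of $K$ independent RUXP distances are at most $C/\sqrt L$.*

These examples survive the requirement, made in [1], that the true calibration be strictly positive (Lemma 6).

## 5 Conclusions

When the second tool is coarse and the subpopulations are few, a small RUXP distance does certify a small diameter, and $F_M$ gives the exact conversion. When both tools are detailed, the distance can be bounded while the diameter is asymptotically maximal.

Our examples are adversarial, and we have not reanalysed the data of [1]. The diameter there may well have been halved, but showing this takes information beyond the histogram of distances. We leave open whether the bound in Theorem 1 is attained when $M$ is large and $L\le6$, or when $M$ is much larger than $K$.

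## A Proof of Theorem 1, parts 1 and 2

We collect the notation and standard facts used in the appendices.

- $\bar\Phi$ is the standard normal upper tail, so $2\bar\Phi(s)\le e^{-s^2/2}$ for $s\ge0$.
- $\beta_k$ is the expected maximum of $k$ independent standard normals, so $\beta_k\ge c\sqrt{\log k}$.
- $w(P)=\mathbb E\max_{z\in P}\langle g,z\rangle$ is the Gaussian width of $P$. It is translation invariant.
- If $f$ is $b$-Lipschitz, then $\mathbb Ee^{s(f(g)-\mathbb Ef)}\le e^{s^2b^2/2}$ for all real $s$. Hence $\mathbb P(f(g)\le\mathbb Ef-tb)\le e^{-t^2/2}$ for $t>0$ [8].
- Every $k$-dimensional central section of $[-1,1]^n$ has volume at least $2^k$ (Vaaler [9]).
- Among convex bodies of given volume in $\mathbb R^k$, the ball has the least Gaussian width (Urysohn; see [10]).

*Proof.* Assume $D>0$. Let $f(d)=\max_{\Delta\in\Theta-\Theta}\langle d,\Delta\rangle=\langle d,W\rangle$ and $w=\mathbb Ef(d)$. Let $u,v$ be vertices with $|u-v|=D$. We prove three inequalities.

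First, let $S$ be the support of $W$. Lemma 1 gives $\mathbb E|S|\le\sigma^2+6r$. Each entry of $d$ satisfies $\mathbb E(d_i^2-2\Lambda)_+\le2e^{-\Lambda}$, so

$$\mathbb E\sum_{i\in S}d_i^2\le2\Lambda\,\mathbb E|S|+2KMe^{-\Lambda}\le2\Lambda(\sigma^2+7r).$$

By Cauchy–Schwarz,

$$w\le4\sigma\sqrt{\Lambda\max(\sigma^2,r)}.\tag{2}$$

Second, let $I$ be the set of rows in which $u$ and $v$ are distinct standard basis vectors. For $z\in[-1,1]^I$, let $\Delta(z)$ have rows $z_x(u_x-v_x)$ on $I$ and zero rows elsewhere. Its rows sum to zero, so $p\Delta(z)=0$ defines a subspace of dimension $k\ge|I|-r$. Let $Q$ be the section of the cube by this subspace.

For $z\in Q$, both $(u+v\pm\Delta(z))/2$ lie in $\Theta$, so $\Delta(z)\in\Theta-\Theta$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$ and width at least $\sqrt{2k/\pi}$. By the theorems of Vaaler and Urysohn,

$$w\ge\sqrt2\,w(Q)\ge\sqrt2\cdot2\sqrt{\frac k{2\pi e}}\sqrt{\frac{2k}\pi}\ge\frac k2 .$$

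Lemma 1 gives $D^2\le2|I|+4r$, and therefore

$$D^2\le4w+6r.\tag{3}$$

Third, write $d=Z(u-v)/D+d'$, where $Z$ is standard normal and $d'$ is the independent orthogonal component. Then

$$D|Z|\le f(d)=\langle d,W\rangle\le|Z||W|+f(d').$$

Jensen's inequality gives $\mathbb Ef(d')\le w$, so $f(d')\le2w$ with probability at least $1/2$. If also $|Z|\ge4w/D$, then $|W|\ge D/2$. By independence,

$$\sigma^2\ge\tfrac14D^2\,\bar\Phi(4w/D).\tag{4}$$

If $\sigma^2\ge r$, then (2) and (3) give $D^2\le22\sqrt\Lambda\,\sigma^2$. This proves part 2. It also proves part 1 in this case, since $\Lambda^{1/4}\le B^{1/4}\le C\sqrt{B/\log B}$.

If $\sigma^2<r$, put $\rho=D/\sigma$. Then (2) and (4) give $\bar\Phi(16\sqrt B/\rho)\le4/\rho^2$. Once $\rho$ exceeds an absolute constant, $\bar\Phi(\sqrt{\log\rho})>4/\rho^2$, and so $\rho^2\log\rho\le256B$. Hence either $\rho\le B^{1/4}$ or $\rho^2\le1024B/\log B$. □

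**Lemma 1.** *Let $u,v$ be vertices of $\Theta$, and let $n$ count the rows in which they are distinct standard basis vectors. Then $2n\le|u-v|^2\le2n+4r$, and $u-v$ has at most $2n+6r$ nonzero entries.*

*Proof.* The last column of $pq=h$ follows from the other columns and the row sums. So $\Theta$ is defined by nonnegativity and $K+r$ equations, and a vertex has at most $K+r$ nonzero entries. Every row has at least one. Consequently at most $r$ rows are *split*, meaning that they have more than one, and the split rows hold at most $2r$ nonzero entries in total.

At most $2r$ rows are split in $u$ or $v$, and each adds at most 2 to $|u-v|^2$. Within those rows, each of $u$ and $v$ has at most $2r+r$ nonzero entries. □

## B Proof of Theorem 1, part 3, and of Theorem 3

A *pyramid family* is a family of Markov Link polytopes

$$\Theta_\eta=\operatorname{conv}\big(\{v\}\cup(o+\eta P)\big),\qquad0<\eta\le1,$$

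where the points $v\ne o$ and the polytope $P$ are fixed.

*Proof of Theorem 1, part 3.* We may assume that $B$, and hence $K$, is large. Otherwise any example with $D>0$ will do. It suffices to find a pyramid family with

$$w(P)\ge c\sqrt B\,\operatorname{diam}P,\qquad w(P)\ge2\sqrt{\log B}\,\operatorname{diam}\Theta_1.\tag{5}$$

Indeed, Lemma 2 with $t=2\sqrt{\log B}$ then gives a member for which

$$\mathbb P\Big(|W|>CD\sqrt{(\log B)/B}\Big)\le2B^{-2}.\tag{6}$$

Since $|W|\le D$, this implies $\sigma\le CD\sqrt{(\log B)/B}$.

A smaller example can be padded without changing $D$ or the law of $|W|$. We add subpopulations by repeating them. We add outcomes as zero columns of $h$, which works because every type below has positive weight somewhere. We add types by placing them all in one new subpopulation whose outcome is constant.

Suppose first that $M<24$. Use Example 2 with $G=\min(L,\lfloor(K-1)/2\rfloor)$ groups, each of size at least $n=\lfloor(K-1)/G\rfloor\ge2$. Then

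$$w(P)\ge\sqrt2\,G\beta_n,\qquad\operatorname{diam}P=2\sqrt G,\qquad(\operatorname{diam}\Theta_1)^2\le2+4G.$$

Since $G\log n\ge cB$, both conditions in (5) hold for large $B$.

Now suppose that $M\ge24$ and $L\ge7$. Apply Lemma 3 with

$$G=\min\Big(L-6,\Big\lfloor\frac K8\Big\rfloor\Big),\quad\kappa=\min\Big(\Big\lfloor\frac M{12}\Big\rfloor,\Big\lfloor\frac K{4G}\Big\rfloor\Big),\quad n=\Big\lfloor\frac K{4G\kappa}\Big\rfloor,\quad m=\kappa\Big\lfloor\frac M{12\kappa}\Big\rfloor .$$

Here $\kappa\ge2$. Either $m=\kappa$ or $n=1$, according to which term defines $\kappa$. The construction uses at most $L-1$ subpopulations, $M/4$ outcomes and $M/2+K/2\le K$ types, so it can be padded. Moreover,

$$G\ge cL,\qquad m\ge cM,\qquad\log(\kappa n)\ge c\Lambda,\qquad G\kappa\ge c\min(LM,K)\ge c\max(L,M).$$

Lemma 3 now gives

$$\frac{w(P)}{\operatorname{diam}P}\ge c\sqrt{Gm\Lambda}\ge c\sqrt B,\qquad\frac{w(P)}{\operatorname{diam}\Theta_1}\ge c\sqrt{G\kappa\Lambda}\ge cB^{1/4}.$$

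This proves (5) for large $B$. □

*Proof of Theorem 3.* Apply Lemma 3 with $G=L-5$, $n=1$, $\kappa=N^2$ and $m=N^3$, and let $N\to\infty$. Then $M\sim N^3$, $K\sim2M$, and $\log B\sim\Lambda\sim3\log N$. Every member of the family has $D^2\ge4M\sim2K$.

For large $N$ we have $w(P)/\operatorname{diam}P\ge c\sqrt B$ and $w(P)/\operatorname{diam}\Theta_1\ge c\sqrt N$. Thus (5) holds, and so does (6). The threshold in (6) is at most $C/\sqrt L$, and $KB^{-2}\to0$. This bounds $\sigma$, and a union bound handles the $K$ samples. □

**Lemma 2.** *Suppose a pyramid family has $w(P)\ge t\operatorname{diam}\Theta_1$, where $t>0$. Then some member satisfies*

$$\mathbb P\big(|W|>tD\operatorname{diam}(P)/w(P)\big)\le2e^{-t^2/2}.$$

*Proof.* The ratio $\eta w(P)/\operatorname{diam}\Theta_\eta$ is continuous, tends to zero with $\eta$, and is at least $t$ at $\eta=1$. Choose $\eta$ so that it equals $t$.

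The function $d\mapsto\max_{q\in o+\eta P}\langle d,q-v\rangle$ is $D$-Lipschitz with mean $tD$. It is therefore positive, and $q(d)$ lies in $o+\eta P$, except with probability at most $e^{-t^2/2}$. The same holds for $-d$. When both vertices lie there, $|W|\le\eta\operatorname{diam}P$. □

**Lemma 3.** *Let $G,n\ge1$ and $\kappa\ge2$ be integers, and let $m$ be a positive multiple of $\kappa$. Suppose $n=1$ or $m=\kappa$. There is a pyramid family with $G+5$ subpopulations, $M'=2\kappa+m$ outcomes and $2M'+2\kappa nG$ types, such that*

$$4M'\le(\operatorname{diam}\Theta_\eta)^2\le4M'+12G\kappa,\qquad(\operatorname{diam}P)^2\le\frac{12G\kappa^2}m,\qquad w(P)\ge cG\kappa\sqrt{\log(\kappa n)}.$$

*Proof.* Take types $(a,j,i)$ with $a\le G$, $j\le2\kappa$ and $i\le n$. Take $2\kappa$ *home* outcomes, indexed by $j$, and $m$ *stray* outcomes, indexed by $y$. Let $\xi_j\in\mathbb R^2$ be the unit vector at angle $\pi j/\kappa$.

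Let $p'$ have $G+2$ rows: the indicator of each value of $a$, and the two coordinates of $(1,1)+\xi_j$. Let $q_1$ send every type $(a,j,i)$ to its home $j$. Let $q_0$ send it home with probability $1-\eta/n$, and otherwise to a uniform stray outcome.

Fix $\tau\in[0,1]$ and put $s=\eta(1-\tau)$. We determine the calibrations $q$ with

$$p'q=p'\big((1-\tau)q_0+\tau q_1\big).$$

The weights $1-\langle\xi_j,\xi_{j_0}\rangle$ lie in the row span of $p'$. They are nonnegative and vanish only at $j=j_0$. Applied to the home column $j_0$, they show that only types with $j=j_0$ use that outcome. The remaining equations say exactly that $q=q_1+s\Delta(z)$ for some $z$ in

$$\mathcal Z=\Big\{z\ge0:\ \sum_{i,y}z_{ajiy}=1\ \ \forall a,j;\quad\sum_{j,i}z_{ajiy}=\frac{2\kappa}m\ \ \forall a,y;\quad\sum_{a,j,i}\xi_jz_{ajiy}=0\ \ \forall y\Big\}.$$

Here row $(a,j,i)$ of $\Delta(z)$ has stray entries $z_{ajiy}$, entry $-\sum_yz_{ajiy}$ at its home, and zeros elsewhere. The home entries of $q$ are nonnegative because $s\le1$.

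Lemma 4 now produces a pyramid family with $v=(R_1,q_1)$, $o=(R_0,q_1)$ and $P=\{0\}\times\Delta(\mathcal Z)$, where $|R_1-R_0|^2=4M'$.

The stray entries of $\Delta(z)$ are at most $2\kappa/m$ and sum to $2G\kappa$, so their squares sum to at most $4G\kappa^2/m$. The squares of the home entries sum to at most $2G\kappa$. Hence $|\Delta(z)|^2\le6G\kappa$. Also $\langle\Delta(z),\Delta(z')\rangle\ge0$ for all $z,z'\in\mathcal Z$.

These facts give the bounds on $\operatorname{diam}\Theta_\eta$, and the bound on $\operatorname{diam}P$ when $m=\kappa$. When $n=1$, the home entries are constant on $\mathcal Z$, so $(\operatorname{diam}P)^2\le8G\kappa^2/m$.

For the width, we build $z$ greedily from $d$. Split the stray outcomes into batches of size $\kappa$. For each $a$ and each batch, visit its outcomes $y$ in order. Among all $i\le n$ and all $j\le\kappa$ not yet used for this $a$ and batch, choose the pair maximizing

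$$d_{(a,j,i),y}+d_{(a,j+\kappa,i),y}.$$

Set the two corresponding entries of $z$ to $\kappa/m$. All entries never chosen are zero. The result lies in $\mathcal Z$, because each $j$ is used once per batch and $\xi_{j+\kappa}=-\xi_j$.

Each step examines fresh independent entries of $d$. The home entries are never examined, so they contribute mean zero. Therefore

$$w(P)\ge\mathbb E\langle d,\Delta(z)\rangle=\sqrt2\,G\sum_{k=1}^\kappa\beta_{kn}\ge cG\kappa\sqrt{\log(\kappa n)}.\qquad\square$$

The last lemma uses three subpopulations to make $2M$ types move in lockstep.

**Lemma 4.** *Let $q_0,q_1$ be calibrations with $M\ge3$ outcomes, and let $p'$ describe $L'$ subpopulations of their types. There are deterministic $2M\times M$ calibrations $R_0,R_1$, differing in every row, with the following property. Writing $R_\tau=(1-\tau)R_0+\tau R_1$, the set of stacked calibrations*

$$\big\{(R_\tau,q):\ \tau\in[0,1],\ \ p'q=p'((1-\tau)q_0+\tau q_1)\big\}$$

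*is a Markov Link polytope with $L'+3$ subpopulations.*

*Proof.* Index the outcomes modulo $M$, and let $\omega_j\in\mathbb R^2$ be the unit vector at angle $2\pi j/M$. Add types $j^+$ and $j^-$ for each $j$. Under $R_\tau$, these go to outcome $j$ with probabilities $\tau$ and $1-\tau$ respectively, and otherwise to $j-1$.

Add three subpopulations supported on the new types. The first gives weight $b=2$ to each $j^+$ and weight $b=1$ to each $j^-$. The other two use the coordinates of $(b,b)+\omega_j$. We always take $h$ to be the value produced by $(R_0,q_0)$. For the new rows $R$, these three subpopulations then require

$$\sum_xb_xR_{xy}=3,\qquad\sum_x\omega_{j(x)}R_{xy}=\omega_y+\omega_{y+1}\qquad\text{for all }y.\tag{7}$$

Every $R_\tau$ satisfies (7).

Conversely, (7) fixes the value of $\sum_{x,y}R_{xy}\langle\omega_{j(x)},\omega_y+\omega_{y+1}\rangle$. For given $j$, the inner product is largest exactly at $y\in\{j-1,j\}$. Since $R_0$ uses only those outcomes, every solution does.

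Write $s_j^\pm=R(j|j^\pm)$. The vectors $\omega_y$ and $\omega_{y+1}$ are linearly independent, so the second equation in (7) gives $s_y^++s_y^-=1$. The first then reads $3+s_y^+-s_{y+1}^+=3$. Hence $R=R_\tau$ for some $\tau$.

Finally, extend each old subpopulation $\ell$ by giving weight $0$ to $j^-$ and weight $\gamma_{\ell j}\ge0$ to $j^+$, where

$$\gamma_{\ell,y+1}-\gamma_{\ell y}=(p'(q_1-q_0))_{\ell y}.$$

Such weights exist, since the right side sums to zero over $y$ and we may add a large constant. Under $R_\tau$, the new types contribute $\gamma_{\ell,y+1}-\tau(p'(q_1-q_0))_{\ell y}$ to entry $(\ell,y)$. The old subpopulations therefore impose exactly $p'q=p'q_0+\tau p'(q_1-q_0)$. □

## C Proof of Theorem 2

For a $K\times M$ matrix $\theta$, let $\mu(\theta)$ be the strictly positive calibration whose row $x$ is the law of $\arg\max_y(g_y-\theta_{xy})$. Adding constants to the rows of $\theta$ changes neither $\mu$ nor $\operatorname{dis}$.

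Call $\theta$ *balanced* if $\mu(\theta)\in\Theta$ and $\theta=p^{\mathsf T}\lambda$ for some $\lambda$, up to such constants. For balanced $\theta$, the function $\langle\theta,\cdot\rangle$ is constant on $\Theta$.

*Proof of part 1.* By Lemma 6 we may assume that each polytope contains a strictly positive calibration. Lemma 5 supplies a balanced $\theta$, and we shift its rows to be price vectors. Then $\langle\theta,q\rangle=\sum_x\operatorname{cost}(\theta_x)$ on $\Theta$.

Let $u,v\in\Theta$ be at distance $D$, and let $\phi_x$ be the total variation distance between $u_x$ and $v_x$. Then $D^2\le2\sum_x\phi_x$. If $\theta_{xy_0}=0$, then $\phi_x\le(1-u_{xy_0})+(1-v_{xy_0})$, and so

$$\sum_x\phi_x\operatorname{gap}(\theta_x)\le\langle\theta,u+v\rangle=2\sum_x\operatorname{cost}(\theta_x).$$

Use $(\theta_x,\phi_x)$ with uniformly random $x$ in (1). By Lemma 5, $D^2/(2K)\le F_M(\alpha+o(1))$. Mixing laws shows that $F_M$ is concave, so it is continuous on $(0,\infty)$. □

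*Proof of part 2.* Take a feasible law in (1), with atoms $(\theta^k,\phi_k)$ of probabilities $\pi_k$. For large $N$, create $\lceil N\pi_k\rceil$ *ordinary* types with $\theta_x=\theta^k$. Add $M+1$ *helper* types, numbered $0,\dots,M$. Their rows of $\theta$ are $H\mathbf 1,He_1,\dots,He_M$, where $e_\ell$ is a standard basis vector and $H$ is large.

For $\ell=1,\dots,M$, let subpopulation $\ell$ give weight $\theta_{x\ell}$ to type $x$. Put $\mu=\mu(\theta)$ and $h=p\mu$. Then $\theta$ is balanced. By Lemma 5, $\sigma^2/(2K)\to\mathbb E\operatorname{dis}\le\alpha$, however $H$ depends on $N$.

We claim that, for $H$ large, any choice $u$ of the ordinary rows with $\sum_x\langle\theta_x,u_x\rangle\le\sum_x\operatorname{cost}(\theta_x)$ extends to a point of $\Theta$. In this argument, sums over $x$ run over ordinary types. The matrix

$$E_{\ell y}=\sum_x\theta_{x\ell}(\mu_{xy}-u_{xy})$$

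has zero row sums and nonnegative trace, and it is bounded independently of $H$ and $u$. Add to the helper rows of $\mu$ the corrections

$$\Delta_{0y}=\frac{E_{yy}-\operatorname{tr}(E)/M}H,\qquad\Delta_{\ell y}=\frac{E_{\ell y}}H-\Delta_{0y}.$$

These have zero row sums and restore $pq=h$. We have $\Delta_{\ell\ell}=\operatorname{tr}(E)/(MH)\ge0$, and all other helper entries of $\mu$ are at least $1/M$. So the corrected rows are nonnegative for large $H$, which proves the claim.

For each $k$, let $u$ send $\lfloor N\pi_k\phi_k/2\rfloor$ of the corresponding types to their second cheapest outcome, and the rest to their cheapest. Define $v$ in the same way, moving a disjoint set of types. Each spends at most $N\mathbb E[\phi\operatorname{gap}]/2\le N\mathbb E\operatorname{cost}$, so each extends to a point of $\Theta$. Hence $D^2\ge2N\mathbb E\phi-O(1)$, while $K=N+O(1)$.

Take laws approaching the supremum in (1) and pass to a diagonal sequence. Together with part 1, this gives the result. □

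*Proof of part 3.* Let $\theta$ be a price vector with $\theta_{y_0}=0$, and put $\delta(s)=2\bar\Phi(s/\sqrt2)$. If $Y^+=Y^-=y$, then $|g_j-g_y|\le\theta_j-\theta_y$ for all $j$. Almost surely this forces $y=y_0$. Taking $j$ to be the second cheapest outcome gives

$$\operatorname{dis}(\theta)\ge\delta(\operatorname{gap}(\theta)).$$

Also $\theta_{Y^+}\le g_{Y^+}-g_{y_0}$ and $\theta_{Y^-}\le g_{y_0}-g_{Y^-}$. For $S>0$ and $y\ne y'$ we have $\mathbb E(g_y-g_{y'}-S)_+\le e^{-S^2/4}$. Therefore

$$2\operatorname{cost}(\theta)\le\mathbb E(g_{Y^+}-g_{Y^-})\le S\operatorname{dis}(\theta)+M^2e^{-S^2/4}.$$

Take $S=2\sqrt{\log(M^2/\alpha)}$. For any feasible law in (1) and any $s>0$,

$$\mathbb E\phi\le\mathbb P(\operatorname{gap}\le s)+\frac{\mathbb E[\phi\operatorname{gap}]}s\le\frac\alpha{\delta(s)}+\frac{\alpha(S+1)}s.$$

Put $A=\log(1/\alpha)$, fix $\epsilon\in(0,1)$, and choose $s=\sqrt{2(1-\epsilon)\log A}$. The first term is $\alpha A^{(1-\epsilon)/2+o(1)}$, which is negligible. The second is asymptotic to $\alpha\sqrt{2A/((1-\epsilon)\log A)}$. Letting $\epsilon\to0$ gives the upper bound.

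Parts 1 and 2, with padding by unused outcomes, show that $F_M\ge F_2$. So take $M=2$ for the lower bound. The price vector $(0,s)$ has $\operatorname{dis}=\delta(s)$ and $2\operatorname{cost}=s\delta(s)$.

Now define $S$ by $\delta(S)=(1-\epsilon)\alpha$, so that $S\sim2\sqrt A$. Take $s=\sqrt{2\log A}$, so that $\delta(s)\le A^{-1/2}$. Use $\theta=(0,s)$ and $\phi=1$ with probability $\nu$, and otherwise $\theta=(0,S)$ and $\phi=0$, where $\nu s=(1-\nu)S\delta(S)$. The second constraint in (1) holds by this choice, and

$$\nu\sim(1-\epsilon)\alpha\sqrt{2A/\log A}.$$

The first constraint holds for small $\alpha$, because $\nu\delta(s)=o(\alpha)$. Let $\epsilon\to0$. □

**Lemma 5.** *If $\Theta$ contains a strictly positive calibration, a balanced matrix exists. For fixed $M$ and $L/K\to0$, every balanced $\theta$ satisfies*

$$\frac{\sigma^2}{2K}=\frac1K\sum_x\operatorname{dis}(\theta_x)+o(1),$$

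*uniformly in $p$, $h$ and $\theta$.*

*Proof.* Fix a strictly positive $q_0\in\Theta$ and let $V=\{p^{\mathsf T}\lambda:\lambda\mathbf 1=0\}$. Then $\dim V\le r$ and $\Theta=\{q\in T:q-q_0\perp V\}$. For $\vartheta\in V$, put

$$\Psi_d(\vartheta)=\sum_x\max_y(d_{xy}-\vartheta_{xy})+\langle\vartheta,q_0\rangle,\qquad\Psi(\vartheta)=\mathbb E\Psi_d(\vartheta).$$

The function $\Psi$ is convex, with gradient $q_0-\mu(\vartheta)$. It is at least $\sum_{x,y}(q_0)_{xy}(\vartheta_{xy}-\min\vartheta_x)$. This bound is coercive on $V$, since the rows of $\vartheta$ sum to zero. So $\Psi$ has a minimizer on $V$, and its minimizers are exactly the balanced elements of $V$. This proves existence. For the second claim, we may center the rows of $\theta$ so that $\theta\in V$.

Linear programming duality gives $\langle d,q(d)\rangle=\min_V\Psi_d$. The function $\Psi_d$ is affine on each closed cell cut out in $V$ by the equations

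$$d_{xy}-\vartheta_{xy}=d_{xy'}-\vartheta_{xy'}.$$

These cells contain no lines, so the minimum is attained at a vertex of a cell. Such a vertex is the solution $\vartheta^J$ of a set $J$ of $\dim V$ equations whose linear parts are independent on $V$. The number of such sets is at most $N_0=(eKM^2/r)^r$. Each $\vartheta^J$ depends only on the at most $r$ rows of $d$ named in $J$.

Since $\theta$ minimizes $\Psi$,

$$\Psi(\theta)-\langle d,q(d)\rangle\le\max_J\big[\Psi(\vartheta^J)-\Psi_d(\vartheta^J)\big].$$

For fixed $J$, the bracket is a sum over rows. A row named in $J$ contributes at most

$$\mathbb E|g|_\infty+|d_x|_\infty\le2\sqrt M+\big(|d_x|_\infty-\mathbb E|g|_\infty\big).$$

Conditionally on those rows, each other row contributes an independent, centered, 1-Lipschitz function of $d_x$. So the bracket is at most $2r\sqrt M+Z_J$, where $\mathbb Ee^{sZ_J}\le e^{Ks^2/2}$ for all $s$. The usual maximal inequality then gives

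$$\mathcal R:=\Psi(\theta)-\mathbb E\langle d,q(d)\rangle\le2r\sqrt M+\sqrt{2K\log N_0}=o(K).$$

Let $\bar q(d)$ send each type $x$ to $\arg\max_y(d_{xy}-\theta_{xy})$. Let $\varepsilon_x$ be the mass that row $x$ of $q(d)$ places on other outcomes. Let $\Gamma_x$ be the difference between the two largest entries of $d_x-\theta_x$. Because $\langle\theta,q(d)\rangle=\langle\theta,q_0\rangle$,

$$\mathcal R=\mathbb E\langle d-\theta,\bar q(d)-q(d)\rangle\ge\mathbb E\sum_x\Gamma_x\varepsilon_x .$$

A union bound over pairs of outcomes gives $\mathbb P(\Gamma_x\le s)\le M^2s$. Hence $\mathbb E\sum_x\varepsilon_x\le KM^2s+\mathcal R/s$ for all $s>0$. Optimizing over $s$,

$$\mathbb E|q(d)-\bar q(d)|^2\le2\,\mathbb E\sum_x\varepsilon_x\le4M\sqrt{K\mathcal R}=o(K).$$

The same holds for $-d$. Finally, $\mathbb E|\bar q(d)-\bar q(-d)|^2=2\sum_x\operatorname{dis}(\theta_x)$, and the triangle inequality in $L^2$ finishes the proof. □

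**Lemma 6.** *Let $U$ be the uniform calibration, and let $\Theta^\epsilon$ be obtained by replacing $h$ with $(1-\epsilon)h+\epsilon pU$, where $0<\epsilon\le1$. Then $\Theta^\epsilon$ contains a strictly positive calibration. As $\epsilon\to0$, its values of $D$, $\sigma$ and (almost surely) $W$ converge to those of $\Theta$.*

*Proof.* We have $\Theta^\epsilon\supseteq(1-\epsilon)\Theta+\epsilon U$. Every limit of points of $\Theta^\epsilon$ as $\epsilon\to0$ lies in $\Theta$. By compactness of $T$, the polytopes converge in Hausdorff distance. So the diameters converge, as do the maximizers of any objective with a unique maximizer on $\Theta$. Bounded convergence gives the claim for $\sigma$. □
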